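\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.5in,right=1.5in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\qed}{\hspace*{\fill}$\Box$}
\newtheorem{theo}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Generalized rank-constrained approximation\\ by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short direct proof of the Friedland--Torokhti formula for minimizing
$\|A-BXC\|_F$ over the matrices $X$ of rank at most $k$. A single identity
yields the minimum and all the minimizers. The Eckart--Young theorem is not
used, and comes out as a special case.
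\\[\baselineskip]
2020 Mathematics Subject Classification: 15A18, 15A09, 65F55.
\end{abstract}

\section{Introduction}

Write $\cR(m,n,k)$ for the closed set of matrices in $\C^{m\times n}$ whose
rank does not exceed $k\ge1$. The Frobenius norm is
$\|A\|_F=\sqrt{\tr A^*A}$, and $\|\cdot\|$ is the Euclidean norm of a vector.
If $A^\dagger$ is the Moore--Penrose inverse of $A$, then
$P_{A,L}:=AA^\dagger$ and $P_{A,R}:=A^\dagger A$ project orthogonally onto the
ranges of $A$ and $A^*$.

Let $A\in\C^{m\times n}$, and let $\sigma_1(A)^2\ge\dots\ge\sigma_n(A)^2$ be
the eigenvalues of $A^*A$, with $\sigma_j(A)\ge0$. A singular value
decomposition (SVD) $A=\sum_{j\le\rank A}\sigma_j(A)\u_j\v_j^*$ amounts to the
choice of a corresponding orthonormal eigenbasis $\v_1,\dots,\v_n$, the $\u_j$
being determined by $A\v_j=\sigma_j(A)\u_j$. Keeping at most the first $k$
terms of an SVD gives a \emph{$k$-truncation} $A_k$. Orthonormal eigenvectors
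can always be completed to an orthonormal eigenbasis. So, with
$\ell:=\min(k,n)$, the $k$-truncations are exactly the matrices
\begin{equation}\label{trunc}
A_k=\sum_{j=1}^{\ell}A\v_j\v_j^*,\qquad
\v_1,\dots,\v_\ell\ \text{orthonormal},\quad A^*A\v_j=\sigma_j(A)^2\v_j .
\end{equation}

The Eckart--Young theorem \cite{EY} says that $A_k$ is a nearest point to $A$
in $\cR(m,n,k)$. Its extension to approximants $BXC$ is due to Sondermann
\cite{So} and to Friedland and Torokhti \cite{FT}. (For \cite{So} we rely on
its abstract and on the accounts in \cite{CL,WLL}.) The proof in \cite{FT}
diagonalizes $B$ and $C$, partitions the transformed matrices, and applies the
Eckart--Young theorem to one block. Li and Lim \cite{LL} shorten this route
while leaving uniqueness aside; see also \cite[Example 3.18]{NP}. Their
solution is described in \cite{WLL} as the simplest of the three. The closest
work to ours is that of Carere and Lie \cite{CL}, who work in Hilbert space
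and reduce to the Eckart--Young theorem by orthogonal projections. The
arguments of \cite{FT,LL,NP,CL} all take their basic inequality from that
theorem, and for uniqueness \cite{FT,CL} need its equality case as well.

The proof below replaces the reduction, the Eckart--Young theorem and its
equality case by one identity, (\ref{key}), obtained from a dimension count
and a completed square. It needs the SVD of one matrix only, and uses no block
partition and no inequality of Weyl, Ky Fan or von Neumann. The identity holds
regardless of repeated singular values or of the ranks of $B$ and $C$.

The ingredients are classical, and only their combination is our contribution.
The dimension count is the one behind the Courant--Fischer principle; it is
applied to best-fit subspaces, one vector at a time, in
\cite[Chapter 3]{BHK}. The use of projections for the cross term and for the
norm of $X$ goes back to Penrose \cite{Pe}, and appears for the present
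problem in \cite[Section 2 and Lemma 3.6]{CL}.

\section{Main Result}

The following is \cite[Theorem 2.1]{FT} with the choice of truncation made
explicit. As noticed in \cite{CL}, this is necessary: when there are several
truncations, not all of them need give a solution of least norm. Section
\ref{examples} contains an example.

\begin{theo}\label{main}
For $A\in\C^{m\times n}$, $B\in\C^{m\times p}$ and $C\in\C^{q\times n}$, put
$M:=P_{B,L}AP_{C,R}$ and $\sigma_j:=\sigma_j(M)$, and consider the problem
\begin{equation}\label{prob}
\min_{X\in\cR(p,q,k)}\|A-BXC\|_F .
\end{equation}
\begin{enumerate}
\item[(a)] A matrix $X\in\cR(p,q,k)$ solves (\ref{prob}) if and only if $BXC$
is a $k$-truncation of $M$. Every $k$-truncation $M_k$ gives a solution
\begin{equation}\label{sol}
\widehat X=B^\dagger M_kC^\dagger .
\end{equation}
\item[(b)] Every $X\ne\widehat X$ with $BXC=M_k$ satisfies
$\|X\|_F>\|\widehat X\|_F$. Problem (\ref{prob}) has a solution of least
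Frobenius norm, and each such solution is of the form (\ref{sol}).
\item[(c)] Formula (\ref{sol}) defines a unique matrix if and only if
\[
k\ge\rank M,\qquad\text{or}\qquad k<\rank M\ \text{ and }\ \sigma_k>\sigma_{k+1}.
\]
That matrix is then the only solution of least Frobenius norm.
\end{enumerate}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{main}.}
(a) Let $\v_1,\dots,\v_n$ be the right singular vectors in any SVD of $M$.
Take $X\in\cR(p,q,k)$ and put $Z:=BXC$. The range of $Z^*$ lies in a subspace
$W\subseteq\C^n$ of dimension $\ell=\min(k,n)$. For $j=\ell,\dots,1$ in turn,
choose a unit vector $\w_j\in W$ orthogonal to the $\ell-1$ vectors
\[
\v_1,\dots,\v_{j-1},\ \w_{j+1},\dots,\w_\ell .
\]
The $\w_j$ form an orthonormal basis of $W$, so $Z=\sum_jZ\w_j\w_j^*$. Since
$Z=P_{B,L}ZP_{C,R}$, we have $\tr Z^*A=\tr Z^*M=\sum_j(Z\w_j)^*M\w_j$.
Completing the square,
\[
\|A-Z\|_F^2=\|A\|_F^2+\sum_{j=1}^{\ell}
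\bigl(\|Z\w_j-M\w_j\|^2-\|M\w_j\|^2\bigr).
\]
Now $\w_j$ is a unit vector in the span of $\v_j,\dots,\v_n$. Expanding it in
this basis gives, with $d:=\|A\|_F^2-\sigma_1^2-\dots-\sigma_\ell^2$,
\begin{equation}\label{key}
\|A-Z\|_F^2=d+\sum_{j=1}^{\ell}\Bigl(\|Z\w_j-M\w_j\|^2
+\sum_{i=j}^{n}(\sigma_j^2-\sigma_i^2)\,|\v_i^*\w_j|^2\Bigr).
\end{equation}
All the terms after $d$ are nonnegative, so $\|A-Z\|_F^2\ge d$. If they
vanish, then $Z\w_j=M\w_j$ and $M^*M\w_j=\sigma_j^2\w_j$ for every $j$, so $Z$
is a $k$-truncation of $M$ by (\ref{trunc}).

Conversely, let $M_k$ be a $k$-truncation. The ranges of $M_k$ and $M_k^*$ lie
in those of $M$ and $M^*$, hence in those of $B$ and $C^*$. Therefore
$B\widehat XC=P_{B,L}M_kP_{C,R}=M_k$, and $\rank\widehat X\le k$. For $Z=M_k$
we may use the SVD that defines $M_k$ and take $\w_j=\v_j$. Then (\ref{key})
reads $\|A-M_k\|_F^2=d$, which proves (a).

(b) If $BXC=M_k$, then $\widehat X=P_{B,R}XP_{C,L}$. This is the image of $X$
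under an orthogonal projection of $\C^{p\times q}$, so it has smaller norm
than $X$ unless it equals $X$. The solutions of (\ref{prob}) form a nonempty
closed set, which contains an element of least norm. By (a) and the strict
inequality, any such element is of the form (\ref{sol}).

(c) As $B\widehat XC=M_k$, the matrix $\widehat X$ is unique exactly when
$M_k$ is. If $k\ge\rank M$, then $M_k=M$. Let $k<\rank M$. If
$\sigma_k>\sigma_{k+1}$, then $M_k=M\sum_{j\le k}\v_j\v_j^*$ is unique, because
the sum is the spectral projection of $M^*M$ for the eigenvalues
$\ge\sigma_k^2$. If $\sigma_k=\sigma_{k+1}$, then exchanging $\v_k$ and
$\v_{k+1}$ replaces $M_k$ by a truncation that annihilates $\v_k$, which $M_k$
does not. The last assertion follows from (b). \qed

\section{Examples}\label{examples}

For $B=I_m$ and $C=I_n$ we have $M=A$. Part (a) then says that the nearest
points to $A$ in $\cR(m,n,k)$ are precisely the $k$-truncations of $A$. This
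is the Eckart--Young theorem together with its equality case.

If $B$ and $C$ are invertible, then again $M=A$, and the solutions of
(\ref{prob}) are precisely the matrices $B^{-1}A_kC^{-1}$. The following
instance, a one-sided variant of \cite[Example 2.1]{CL}, explains the wording
of Theorem \ref{main}. Take
\[
A=C=I_2,\qquad B=\diag(1,\tfrac12),\qquad k=1 .
\]
The $1$-truncations of $M=I_2$ are the matrices $\w\w^*$, where
$\w=(w_1,w_2)^T$ is a unit vector. The corresponding solutions satisfy
\[
\|B^{-1}\w\w^*\|_F^2=1+3|w_2|^2 .
\]
So the least-norm assertion of \cite{FT} holds for a suitable truncation, as
in (b), and fails for an arbitrary one. Moreover, $\diag(1,0)$ is the only
solution of least norm although $\sigma_1=\sigma_2$. So the equivalence in (c)
must refer to the matrix defined by (\ref{sol}): it would be false as a
criterion for uniqueness of the least-norm solution. Nor can it refer to all
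solutions, since for $B=0$ every $X\in\cR(p,q,k)$ solves (\ref{prob}).

Under the condition in (c) there is just one truncation, and
$B^\dagger(P_{B,L}AP_{C,R})_kC^\dagger$ is the unique solution of least norm,
exactly as stated in \cite{FT}.

\end{document}
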